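\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\mc{\mathcal}
\def\defeq{\triangleq}
\def\dist{\mathrm{dist}}
\allowdisplaybreaks

\title{Distributed Pareto Optimization in Time Independent of the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with conflicting convex costs can reach a Pareto optimal decision by minimizing a weighted sum of the costs, but the time this takes grows with the network. We ask how long it takes when every agent must hold a Pareto optimal decision and agreement is required only between neighbors, up to a small error on every link. The usual methods remain slow: diffusion, exact diffusion, gradient tracking and all other linear strategies need more than $N/12$ rounds on a ring of $N$ agents. We show that the problem is nevertheless local. Using noisy gradients and one vector per link per round, a new strategy attains time-averaged mean-square error $\epsilon$ at every agent and on every link in $\mathrm{poly}(1/\epsilon)\log n_{\max}$ rounds, where $n_{\max}$ is the largest degree. The number of agents, the diameter, the spectral gap and the dimension do not appear, and no agent does appreciably worse than under the status quo. When messages are unrestricted, the optimal squared disagreement after $t$ rounds is of order $\min\{1/t,(\log N)/t^2\}$. As an application, we show that the optimal network-independent error in tracking costs that drift at speed $\nu$ is of order $\nu^{2/3}$.
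\end{abstract}

\section{Introduction}

Let $N$ agents be placed on a connected undirected graph, and let agent $k$ rate each decision $w\in\mathbb{R}^M$ by a private, strongly convex cost $J_k(w)$. A decision is \emph{Pareto optimal} when every alternative that lowers one cost raises another. We write $\mc{W}^o$ for the set of such decisions. For a probability vector $\pi$ over the agents, let
\begin{align}
J_\pi(w)\defeq\sum_{l=1}^N\pi_lJ_l(w),\qquad
w(\pi)\defeq\arg\min_wJ_\pi(w),\qquad V(\pi)\defeq\min_wJ_\pi(w).
\end{align}
Then $\mc{W}^o$ consists exactly of the points $w(\pi)$ \cite[Sec.~4.7]{boyd}.

The established approach fixes $\pi$ and drives all agents to $w(\pi)$. Chen and Sayed \cite{chen} proved that diffusion with noisy gradients and a constant step-size $\mu$ does so with mean-square error $O(\mu)$ at every agent; see also \cite{arablouei,blondin}. Scalability and the ability to track changing costs were among their reasons for using diffusion. However, their guarantee concerns a fixed network and $\mu\to0$. Later methods removed the bias of diffusion \cite{extra,exact,diging} and achieved the optimal dependence on the spectral gap \cite{scaman,sun}. All of these guarantees deteriorate as the network grows.

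This cannot be avoided while all agents must agree. Take two agents at distance greater than $2t$, and give everyone within $t$ hops of each a copy of that agent's cost. For $t$ rounds, neither agent can rule out that the whole network shares its cost, so each must stay near its own minimizer. Pareto optimality itself does not call for agreement between agents that never interact. We therefore ask for decisions $\{w_k\}$ with the following properties, exactly or up to a small error:
\begin{enumerate}
\item (\underline{Efficiency}) Every $w_k$ lies in the Pareto set $\mc{W}^o$ of the whole network.
\item (\underline{Local agreement}) $\|w_k-w_l\|$ is small on every link.
\item (\underline{No harm}) Every agent finds $w_k$ at least as good as a given common status quo.
\end{enumerate}
The question is whether these can be achieved in a time that does not depend on the size of the network.

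Several lines of work come close. Multitask strategies \cite{koppel,nassif} replace consensus by proximity between neighbors, but do not place the individual decisions in $\mc{W}^o$. Local algorithms are known for packing, covering and flow problems \cite{kmw,rebeschini}, where each variable concerns only a small part of the graph. One can also cut the network at random into clusters of radius $O(\epsilon^{-1}\log N)$, severing each link with probability $\epsilon$ \cite{mpx}, and optimize within each cluster. This removes the diameter, but the factor $\log N$ in the radius is necessary on expanders. Closest in spirit is Aaronson's theorem \cite{aaronson} that two Bayesian agents nearly agree after a number of messages independent of how much they know; its extension to networks depends on their size and diameter. Like that work and constraints consensus \cite{notarstefano}, we use a bounded quantity that increases whenever neighbors disagree.

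In this paper, we first show that no linear strategy achieves the first two properties on a ring in $N/12$ rounds (Theorem~\ref{Thm:Linear}). We then determine the optimal rate when messages are unrestricted (Theorems~\ref{Thm:Upper} and~\ref{Thm:Lower}). A direct implementation of the optimal rules may send exponentially many vectors over a single link. Our main result, Theorem~\ref{Thm:Main}, removes this obstacle. It achieves all three properties, with one vector per link per round and noisy gradients, in a time polynomial in the accuracy and independent of $N$. Its agreement and no-harm bounds are averages over time, and its polynomial is probably far from optimal. We close with an application to drifting costs.

\vspace{0.5em}
\noindent{\bf Notation}. Random decisions are set in boldface. The hop distance between agents is $d_{kl}$. The set $\mc{N}_k$ contains $k$ and its neighbors, and $n_{\max}\ge2$ bounds the degrees. The $k$th basis vector is $e_k$, and $[x]_+=\max\{x,0\}$.

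\section{Strategies for Local Agreement}
\label{Sec:Strategies}

We place the status quo at the origin and shift the costs so that $J_k(0)=0$. The strategies use a curvature bound $\lambda$, a condition number $\kappa$, and a bound $\Delta$ on the gain available to any agent, all made precise in Sec.~\ref{Sec:Assumptions}. The natural scale of the decisions is
\begin{align}
\rho\defeq\sqrt{2\Delta/\lambda},\qquad \mc{B}\defeq\{w:\|w\|\le\rho\}.
\end{align}

\subsection{Linear Strategies}

On a ring with neighbor weight $a$, adapt-then-combine diffusion \cite{chen} reads
\begin{align}
\label{Equ:ATC}
\psi_{k,i}=w_{k,i-1}-\mu\nabla J_k(w_{k,i-1}),\qquad
w_{k,i}=a\psi_{k-1,i}+(1-2a)\psi_{k,i}+a\psi_{k+1,i}.
\end{align}
It belongs to the following class.

\begin{definition}[Linear Strategy]
The agents of a ring start from the zero vector. At each step, they all store a new vector obtained by the same operation: a real linear combination of stored vectors, the local gradient at a stored vector, or a combination step with weights $(a,1-2a,a)$. Only the last operation costs a round. The coefficients may depend on the step and on $N,\lambda,\kappa,\Delta$. The decision is a designated stored vector.
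\end{definition}

Memory and local computation are unlimited. With the usual weights on the ring, the class includes EXTRA, exact diffusion, gradient tracking, and their momentum and Chebyshev variants.

\subsection{Bargaining with a Distance Allowance}

If messages are unrestricted, then after $t$ rounds each agent knows the costs within $t$ hops. It can select
\begin{align}
\label{Equ:Rule}
\boxed{w_k=\arg\min_w\;\max_{l:\,d_{kl}\le t}\big\{J_l(w)-\Delta e^{\beta d_{kl}}\big\},\qquad \beta\defeq\frac{\ln(4\kappa+2)}{t}}
\end{align}
This is egalitarian bargaining \cite{kalai} with an allowance that grows with distance, a device that resembles McShane's extension formula \cite{mcshane}.

\subsection{The Coalition Strategy}

In \eqref{Equ:Rule}, one cost may matter to exponentially many agents, each of which needs its gradient at a different point. The next strategy prevents such congestion by letting agents share queries.

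Fix an integer $P\ge4\kappa$ and let $s\defeq1/\sqrt{\kappa P}$, so that $s\kappa\le1/2$. There are $P$ phases of equal length, $p=0,\ldots,P-1$. Each agent $a$ founds a coalition, also called $a$, and serves as its \emph{head} throughout, even after leaving it. In phase $p$, agent $k$ is a member of one coalition $c_p(k)$, with $c_0(k)=k$. Coalition $a$ has a weight vector $\pi^a$, initially $e_a$, which is never stored. Write $x_a=w(\pi^a)$ and $v_a=V(\pi^a)$. The weights change when the coalition accepts one of three kinds of \emph{offers}:
\begin{align}
\label{Equ:Offers}
\begin{array}{l|l|l}
\text{offer}&\text{new weights}&\text{worth}\\\hline
\text{stay}&\pi^a&v_a\\
\text{concede to a member }k&(1-s)\pi^a+se_k&v_a+s(1-s\kappa)J_k(x_a)-s^2\kappa\Delta\\
\text{compromise with }b&\frac12(\pi^a+\pi^b)&\frac12(v_a+v_b)+\frac{\lambda}{8}\|x_a-x_b\|^2
\end{array}
\end{align}
There is one compromise offer for each link that joins members of different coalitions $a$ and $b$. Both must accept it. They then have the same weights but remain separate coalitions. Phase $p$ has four steps.
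\begin{enumerate}
\item (\underline{Estimate}) Each head computes estimates $\hat x_a\in\mc{B}$ and $\hat v_a$ and sends them to its members. Agent $k$ adopts the decision $\bm{w}_{k,p}=\hat x_{c_p(k)}$ and computes an estimate $\hat J_k$ of its cost there.
\item (\underline{Bid}) The worth of each offer is evaluated with these estimates, projected onto $[-\Delta,0]$, and rounded down to a multiple of $\Delta/P$. The result is the \emph{bid} of the offer.
\item (\underline{Select}) Each coalition accepts exactly one offer. Higher bids are served first, as specified in Appendix~\ref{App:Select}.
\item (\underline{Move}) Agent $k$ finds an $l\in\mc{N}_k$ whose coalition accepted the highest bid, and sets $c_{p+1}(k)=c_p(l)$.
\end{enumerate}
Members are always within $p$ hops of their head. Since compromises are made in disjoint pairs, sampling from the weights of all coalitions amounts to randomly swapping their queries, and swaps create no congestion.

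\section{Performance Analysis}

\subsection{Modeling Assumptions}
\label{Sec:Assumptions}

Communication takes place in synchronous rounds. Agents have distinct labels and private random coins, and they know the constants below.

\begin{assumption}[Curvature]
\label{As:Hessian}
Each $J_k$ is twice differentiable, with $\lambda I\le\nabla^2J_k(w)\le\kappa\lambda I$ and $\lambda>0$.
\end{assumption}
\begin{assumption}[Bounded Gain]
\label{As:Gain}
Each cost satisfies $J_k(0)=0$ and $\min_wJ_k(w)\ge-\Delta$, where $\Delta>0$.
\end{assumption}
\begin{assumption}[Noisy Gradients]
\label{As:Noise}
A query to agent $k$ at $w$ returns $\nabla J_k(w)$ plus noise. Given the past, the noise has mean zero and second moment at most $\alpha\|\nabla J_k(w)\|^2+\sigma_v^2$.
\end{assumption}

Assumptions \ref{As:Hessian} and \ref{As:Gain} hold throughout. Assumption~\ref{As:Noise}, a conditional form of the noise model in \cite{chen}, is used only for the coalition strategy. That strategy runs in the \emph{vector model}: in each round, a link carries one vector in $\mathbb{R}^M$ and a bounded number of scalars in each direction, and an agent draws at most one noisy gradient. The following facts are proved in Appendix~\ref{App:Properties}.

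\begin{lemma}[Properties of Weighted Costs]
\label{Lem:Properties}
For every probability vector $\pi$ and every agent $k$:
\begin{enumerate}
\item $-\Delta\le V(\pi)\le0$ and $w(\pi)\in\mc{B}$.
\item On $\mc{B}$, we have $\|\nabla J_k\|\le2\kappa\lambda\rho$ and $J_k\le4\kappa\Delta$.
\item The worth of each offer in \eqref{Equ:Offers} is at most the value of $V$ at its new weights.
\end{enumerate}
\end{lemma}

\subsection{Limits of Linear Strategies}

\begin{theorem}[Linear Strategies Are Not Local]
\label{Thm:Linear}
Let $M=6$, $\lambda=1$, $\kappa=3$ and $\Delta=9/2$. Consider a linear strategy with exact gradients that uses $t\le N/12$ rounds on a ring of $N\ge12$ agents. Suppose that, for all quadratic costs, every decision is within $1/30$ of $\mc{W}^o$. Then there are quadratic costs, depending only on $N$, for which $\|w_k-w_{k+1}\|\ge1$ on every link.
\end{theorem}

\begin{proof}
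Identify $\mathbb{R}^6$ with $\mathbb{C}^3$ and write $w=(u_1,u_2,u_3)$. For a multiple $\theta$ of $2\pi/N$, let $\zeta=e^{\mathrm{j}\theta}$ with $\mathrm{j}^2=-1$, and define the costs by
\begin{align}
\label{Equ:RingCosts}
\nabla J_k(w)=\big(3(u_1-\zeta^k),\;\;3(u_2-\zeta^{2k}),\;\;2u_3+\zeta^{2k}\bar u_3-3\zeta^k\big).
\end{align}
The last entry is the gradient of $|u_3|^2+\frac12\mathrm{Re}(\zeta^{-2k}u_3^2)-3\,\mathrm{Re}(\zeta^{-k}u_3)$. The Hessians have eigenvalues $1$ and $3$, and $\min J_k=-9/2$. At $w(\pi)$ we have $u_1=\sum_k\pi_k\zeta^k$ and $u_2=\sum_k\pi_k\zeta^{2k}$. Hence every Pareto optimal point satisfies
\begin{align}
\label{Equ:Surface}
2u_3+u_2\bar u_3-3u_1=0,\qquad|u_2|\le1.
\end{align}

By induction, every vector stored by agent $k$ has the form $(c\zeta^k,c'\zeta^{2k},c\zeta^k)$, with real $c,c'$ independent of $k$. Indeed, a gradient evaluation maps $(c,c')$ to $(3c-3,3c'-3)$. A combination step multiplies $c$ by $1-2a+2a\cos\theta$, and $c'$ by the same expression at $2\theta$. Thus there is a real function $K$ such that
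\begin{align}
\label{Equ:K}
w_k=\big(K(\theta)\zeta^k,\;K(2\theta)\zeta^{2k},\;K(\theta)\zeta^k\big).
\end{align}
The decision of agent $0$ is within $\epsilon=1/30$ of a point that satisfies \eqref{Equ:Surface}. Comparing the two gives
\begin{align}
|K(\theta)|\cdot|K(2\theta)-1|\le6\epsilon+\epsilon|K(\theta)|.
\end{align}
Consequently, $K(\theta)\ge1/2$ implies $K(2\theta)\ge1-13\epsilon\ge1/2$.

Now take $\theta=2\pi/N$. The decision of agent $0$ is unchanged if all agents beyond $t$ hops are given the cost $J_0$. In that instance, every Pareto optimal point has $\mathrm{Re}\,u_1\ge\cos(\pi/6)$. Therefore $K(2\pi/N)\ge1/2$. By repeated doubling, $K(\theta)\ge1/2$ at the angle $\theta=2^r\cdot2\pi/N$ that lies in $(\pi/2,\pi]$. There $|\zeta-1|\ge\sqrt2$, and the first and third entries of \eqref{Equ:K} give $\|w_k-w_{k+1}\|\ge1$.
\end{proof}

The doubling argument also applies to the fixed point of \eqref{Equ:ATC} with $0<a<1/2$. It has the form \eqref{Equ:K}, with $K(\theta)=3\mu\gamma/(1-\gamma+3\mu\gamma)$ and $\gamma=1-2a+2a\cos\theta$. For small $\mu$, this function is below $1/2$ on $(\pi/2,\pi]$, while it tends to $1$ as $\theta\to0$. Hence, for every small $\mu$ and every sufficiently long ring, one of the instances \eqref{Equ:RingCosts} leaves agent $0$ more than $1/30$ from $\mc{W}^o$. By symmetry, it does the same to every agent. The Pareto guarantee of \cite{chen} is therefore not uniform over networks, even if any Pareto optimal point is acceptable.

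\subsection{Optimal Rate with Unrestricted Messages}

\begin{theorem}[Exact Efficiency after $t$ Rounds]
\label{Thm:Upper}
(a) On every network, rule \eqref{Equ:Rule} gives $w_k\in\mc{W}^o$ and $J_k(w_k)\le0$ for all $k$, and
\begin{align}
\label{Equ:UpperA}
\boxed{\|w_k-w_{k'}\|^2\le4\rho^2\ln(4\kappa+2)\,\frac{d_{kk'}}{t}\quad\text{for all }k,k'}
\end{align}
(b) If $N\ge2$ is a known bound on the number of agents and $t\le N$, another $t$-round rule gives $w_k\in\mc{W}^o$ for all $k$, and $\|w_k-w_{k'}\|^2\le30\kappa^2\rho^2(\ln N)/t^2$ on every link.
\end{theorem}

\begin{proof}
(a) Let $F_k(w)=\max_l\{J_l(w)-\Delta e^{\beta d_{kl}}\}$, with the maximum over all agents. At the minimizer of this function, or of its truncation in \eqref{Equ:Rule}, some convex combination of the gradients vanishes. Both minimizers therefore lie in $\mc{W}^o\subseteq\mc{B}$. On $\mc{B}$, the terms with $d_{kl}>t$ are below $-2\Delta$, whereas the term $l=k$ is at least $-2\Delta$. So $w_k$ minimizes $F_k$. The minimum $F_k^o$ satisfies $-2\Delta\le F_k^o\le F_k(0)=-\Delta$. The term $l=k$ then yields $J_k(w_k)\le0$.

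Put $q=e^{-\beta d_{kk'}}$. Convexity gives $J_l(qw)\le qJ_l(w)$, and the triangle inequality gives $e^{\beta d_{k'l}}\ge qe^{\beta d_{kl}}$. Hence $F_{k'}(qw)\le qF_k(w)$. Since $F_{k'}$ is $\lambda$-strongly convex,
\begin{align}
F_{k'}^o+\tfrac{\lambda}{2}\|qw_k-w_{k'}\|^2\le qF_k^o.
\end{align}
Adding the same inequality with $k$ and $k'$ exchanged, we obtain
\begin{align}
(1+q)^2\|w_k-w_{k'}\|^2\le2\|qw_k-w_{k'}\|^2+2\|qw_{k'}-w_k\|^2\le8(1-q)\rho^2.
\end{align}
Now use $(1-q)/(1+q)=\tanh(\beta d_{kk'}/2)\le\beta d_{kk'}/2$.

(b) We smooth the maximum as in \cite{nesterov}. Let $\eta=\Delta/\ln N$, $\delta=4(\kappa+1)\Delta/t$, and
\begin{align}
S_k(w)=\eta\ln\sum_l\exp\big((J_l(w)-\delta d_{kl})/\eta\big).
\end{align}
Let $y_k$ minimize $S_k$, and let the decision $w_k$ minimize the same expression restricted to $d_{kl}\le t$. Each point equals $w(\pi)$, where $\pi$ consists of the normalized summands at that point. On $\mc{B}$, every omitted summand is at most $N^{-3}$ times the summand $l=k$. The difference of the two functions therefore lies in $[0,\eta/N^2]$ on $\mc{B}$. Both are $\lambda$-strongly convex, so $\lambda\|w_k-y_k\|^2\le\eta/N^2$ and $\|w_k-y_k\|\le\rho/t$.

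For neighbors $k,k'$, let $\pi,\pi'$ be the normalized summands at $y_k,y_{k'}$. Pinsker's inequality gives
\begin{align}
\eta\|\pi-\pi'\|_1^2&\le\eta\sum_l(\pi_l-\pi_l')\ln\frac{\pi_l}{\pi_l'}\nonumber\\
&=J_\pi(y_k)-J_\pi(y_{k'})+J_{\pi'}(y_{k'})-J_{\pi'}(y_k)-\delta\sum_l(\pi_l-\pi_l')(d_{kl}-d_{k'l})\nonumber\\
&\le-\lambda\|y_k-y_{k'}\|^2+\delta\|\pi-\pi'\|_1.
\end{align}
Thus $\lambda\|y_k-y_{k'}\|^2\le\delta^2/(4\eta)$. It follows that $\|w_k-w_{k'}\|\le\big((\kappa+1)\sqrt{2\ln N}+2\big)\rho/t$, which implies the claim.
\end{proof}

By \eqref{Equ:UpperA}, local agreement becomes global agreement once $t$ is large compared with the diameter. To show that the rates are optimal, we use an elementary form of Enflo's cube argument \cite{enflo}.

\begin{lemma}[Cube Inequality]
\label{Lem:Cube}
Suppose the vectors $m_z\in\mathbb{R}^n$ satisfy $z^Tm_z\ge\rho\sqrt n/4$ for all $z\in\{\pm1\}^n$. Then $\|m_z-m_{z'}\|\ge\rho/(2\sqrt n)$ for some adjacent vertices $z,z'$.
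\end{lemma}
\begin{proof}
Let $z^{(j)}$ be $z$ with entry $j$ flipped. The average of $z^Tm_z$ over $z$ equals the average of $\frac12\sum_jz_j(m_z-m_{z^{(j)}})_j$. This is at most $n/2$ times the largest distance $\|m_z-m_{z^{(j)}}\|$.
\end{proof}

\begin{theorem}[Lower Bound]
\label{Thm:Lower}
Let $n\le\min\{4t,M\}$ be a positive multiple of $4$. There is a network with at most $(2t+1)2^n$ agents with the following property. If a $t$-round strategy guarantees $\E\,\dist(\bm{w}_k,\mc{W}^o)\le\rho/4$ for all agents and all costs, then for some costs and some link,
\begin{align}
\E\|\bm{w}_k-\bm{w}_l\|^2\ge\frac{\rho^2n}{256\,t^2}.
\end{align}
This holds even with unrestricted messages, shared randomness and knowledge of the graph.
\end{theorem}

\begin{proof}
Work in the first $n$ coordinates. Replace each edge of the cube $\{\pm1\}^n$ by a path of $r=\lceil4t/n\rceil$ links. Give vertex $z$ the cost with Hessian $\lambda I$ and minimizer $\rho z/\sqrt n$. Give each interior agent of a path the cost of one of its endpoints. For such costs, $\mc{W}^o$ is the convex hull of the minimizers.

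Every cost within $t$ hops of $z$ comes from a vertex at Hamming distance at most $\lceil t/r\rceil\le n/4$. Replacing all more distant costs by $J_z$ does not change the law of $\bm{w}_z$. It does place $\mc{W}^o$ in the half-space $z^Tw\ge\rho\sqrt n/2$. Hence $m_z=\E\bm{w}_z$ satisfies the hypothesis of Lemma~\ref{Lem:Cube}. On one of the $r$ links between the resulting vertices, the mean decisions differ by at least $\rho/(2r\sqrt n)\ge\rho\sqrt n/(16t)$.
\end{proof}

Take $n$ of order $\min\{t,\log N\}$. For fixed $\kappa$, large $N$ and $M$, and $t\le\sqrt N$, the best squared disagreement that an efficient strategy can guarantee on all networks with at most $N$ agents is therefore
\begin{align}
\boxed{\Theta\Big(\rho^2\min\Big\{\frac1t,\;\frac{\log N}{t^2}\Big\}\Big)}
\end{align}

\subsection{Mean-Square Performance of the Coalition Strategy}

We now return to vector messages and noisy gradients. The agents are assumed to know $n_{\max}$, but nothing else about the graph beyond their own links. Let
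\begin{align}
\Lambda\defeq4(1+\alpha)\kappa^2+\frac{\sigma_v^2}{\lambda^2\rho^2}.
\end{align}
The next two lemmas implement a phase in the vector model. They are proved in Appendices \ref{App:Estimate} and~\ref{App:Select}.

\begin{lemma}[Estimation without Congestion]
\label{Lem:Estimate}
For any odd $m$, Step 1 can be performed in $O(\Lambda P^4m)$ rounds so that, for any fixed head $a$ and agent $k$, each of the bounds
\begin{align}
\label{Equ:Accuracy}
\|\hat x_a-x_a\|\le\frac{\rho}{P},\qquad
|\hat v_a-J_{\pi^a}(\hat x_a)|\le\frac{\Delta}{P},\qquad
|\hat J_k-J_k(\bm{w}_{k,p})|\le\frac{\Delta}{P}
\end{align}
fails with probability at most $e^{-m/8}$.
\end{lemma}

\begin{lemma}[Selection of Offers]
\label{Lem:Select}
Steps 2--4 can be performed in $O(P^3\log P\log n_{\max})$ rounds with two guarantees. Each coalition accepts a bid at least as high as all of its stay and concession bids. Moreover, if a fixed link carries a compromise offer, then one of its two coalitions accepts a bid at least as high as that offer's, except with probability $1/(2P^3)$.
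\end{lemma}

\begin{theorem}[Network-Independent Performance]
\label{Thm:Main}
Under Assumptions \ref{As:Hessian}--\ref{As:Noise}, the coalition strategy with $P\ge4\kappa$ phases can be run in the vector model in
\begin{align}
\boxed{O\big(\Lambda P^6\log n_{\max}\big)\ \text{rounds}}
\end{align}
with an absolute implied constant, so that the following hold for every agent $k$ and every neighbor $l$:
\begin{align}
\label{Equ:Main1}
\max_{0\le p<P}\E\,\dist^2(\bm{w}_{k,p},\mc{W}^o)&\le\frac{5\rho^2}{P^2},\\
\label{Equ:Main2}
\frac1P\sum_{p=0}^{P-1}\E\|\bm{w}_{k,p}-\bm{w}_{l,p}\|^2&\le\frac{64\rho^2}{P},\\
\label{Equ:Main3}
\frac1P\sum_{p=0}^{P-1}\E[J_k(\bm{w}_{k,p})]_+&\le32\Delta\sqrt{\frac{\kappa}{P}}.
\end{align}
\end{theorem}

\begin{proof}
Fix the link $(k,l)$. Let $\mc{G}$ be the event that, in all phases, \eqref{Equ:Accuracy} holds for all heads and agents within $3P$ hops of $k$, and the second guarantee of Lemma~\ref{Lem:Select} holds for this link. There are at most $n_{\max}^{3P+1}$ such agents. A union bound shows that some $m=O(P\log n_{\max})$ gives $\Pr(\mc{G}^c)\le1/P^2$. The two lemmas then give the stated number of rounds.

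Consider any offer of a coalition that has a member in $\mc{N}_k\cup\mc{N}_l$ in phase $p$. Its bid uses only estimates made within $3p+3\le3P$ hops of $k$. On $\mc{G}$, smoothness and Lemma~\ref{Lem:Properties} bound the errors in these estimates by
\begin{align}
|\hat v_a-v_a|&\le\Delta/P+\kappa\Delta/P^2\le2\Delta/P,\nonumber\\
\label{Equ:DistanceError}
\big|\|\hat x_a-\hat x_b\|^2-\|x_a-x_b\|^2\big|&\le8\rho^2/P,\\
|\hat J_j-J_j(x_a)|&\le(1+4\kappa)\Delta/P\quad\text{for a member $j$ of $a$}.\nonumber
\end{align}
Since $s\le1/(2\kappa)$, the estimated worth is within $5\Delta/P$ of the true worth. Taking the projection and rounding into account, Properties 1 and 3 of Lemma~\ref{Lem:Properties} give
\begin{align}
\label{Equ:Sandwich}
\text{worth}-6\Delta/P\;\le\;\text{bid}\;\le\;V(\text{new weights})+6\Delta/P.
\end{align}

Let $y_{k,p}$ and $u_{k,p}\in[-\Delta,0]$ denote the true minimizer and minimum for the coalition of agent $k$ at the start of phase $p$. The index $p=P$ refers to the end of the last phase. If $k$ and $l$ are in different coalitions, one of these accepts a bid at least as high as the compromise bid on their link. In Step 4, both agents join coalitions whose accepted bids are at least that high. Applying \eqref{Equ:Sandwich} twice yields
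\begin{align}
\label{Equ:Progress}
\min\{u_{k,p+1},u_{l,p+1}\}\ge\frac{u_{k,p}+u_{l,p}}2+\frac\lambda8\|y_{k,p}-y_{l,p}\|^2-\frac{12\Delta}{P}.
\end{align}
If they are in the same coalition, its stay offer gives the same inequality. The sum $u_{k,p}+u_{l,p}$ has a total increase of at most $2\Delta$, so on $\mc{G}$,
\begin{align}
\sum_{p=0}^{P-1}\|y_{k,p}-y_{l,p}\|^2\le\frac4\lambda(2\Delta+24\Delta)=52\rho^2.
\end{align}
Passing to the actual decisions adds at most $8\rho^2/P$ per phase, by \eqref{Equ:DistanceError}. All decisions lie in $\mc{B}$, so $\mc{G}^c$ contributes at most $4\rho^2/P^2$ to each expectation. This proves \eqref{Equ:Main2}. Since $y_{k,p}\in\mc{W}^o$, the first bound in \eqref{Equ:Accuracy} likewise proves \eqref{Equ:Main1}.

Finally, agent $k$ joins a coalition whose accepted bid is at least as high as the stay bid of its present coalition and the bid for conceding to $k$. Using \eqref{Equ:Sandwich}, $s\kappa\le1/2$ and $s^2\kappa=1/P$, we obtain on $\mc{G}$
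\begin{align}
u_{k,p+1}\ge u_{k,p}+\frac s2[J_k(y_{k,p})]_+-\frac{13\Delta}{P}.
\end{align}
The average of $[J_k(y_{k,p})]_+$ is thus at most $28\Delta/(sP)=28\Delta\sqrt{\kappa/P}$. The estimation error adds $4\kappa\Delta/P$, and $\mc{G}^c$ adds $4\kappa\Delta/P^2$. Together these are at most $4\Delta\sqrt{\kappa/P}$, which proves \eqref{Equ:Main3}.
\end{proof}

The averages in \eqref{Equ:Main2}--\eqref{Equ:Main3} are over time only, so the bounds apply even to a single bridge between two large communities. If the agents share one uniformly random index $p$, the bounds hold for the single decision $\bm{w}_{k,p}$. Time averaging would not rescue a linear strategy, since the costs in Theorem~\ref{Thm:Linear} are the same for all $t\le N/12$. On rings, at a small fixed accuracy, linear strategies thus need $\Omega(N)$ rounds while the coalition strategy needs $O(1)$.

\section{Application to Tracking of Drifting Costs}

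Suppose agent $k$ observes a new cost $J_{k,i}$ at each round $i$. Each cost satisfies Assumptions \ref{As:Hessian}--\ref{As:Gain}, and
\begin{align}
\label{Equ:Drift}
\|\nabla J_{k,i+1}(w)-\nabla J_{k,i}(w)\|\le\nu\lambda\rho\quad\text{for all }w\in\mc{B},
\end{align}
where $0<\nu\le1/2$. Let $\mc{W}_i^o$ be the current Pareto set. Messages are unrestricted, so the decision $\bm{w}_{k,i}$ may depend on all $J_{l,j}$ with $j\le i-d_{kl}$. Define the \emph{tracking error} at time $i$ as the largest of the quantities $\E\,\dist^2(\bm{w}_{k,i},\mc{W}_i^o)$ and $\E\|\bm{w}_{k,i}-\bm{w}_{l,i}\|^2$ over all agents and links.

\begin{theorem}[Optimal Tracking Error]
\label{Thm:Tracking}
Some strategy has tracking error $O(\rho^2\nu^{2/3}\ln(4\kappa+2))$ on every network and at all times $i\ge\lceil\nu^{-2/3}\rceil$. Conversely, for every strategy and every time, there are a network, a dimension and costs with tracking error $\Omega(\rho^2\nu^{2/3})$.
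\end{theorem}

\begin{proof}
Apply \eqref{Equ:Rule} to the costs of time $i-t$, with $t=\lceil\nu^{-2/3}\rceil$. Each decision minimizes some weighted sum of these costs. By \eqref{Equ:Drift} and strong convexity, it lies within $t\nu\rho$ of the minimizer of the current sum with the same weights. Together with \eqref{Equ:UpperA}, this proves the upper bound.

For the converse, suppose that the error at time $i$ is always at most $\epsilon^2\rho^2$, where we may assume $0<\epsilon\le1/32$. Let $n=\lceil16\epsilon/\nu\rceil$, so that $\nu n\le1$. Use the cube $\{\pm1\}^n$ as the network, and write $w=\frac\rho2(u,y)$ with $u\in\mathbb{R}^n$ and $y\in\mathbb{R}$. In the reference instance, agent $z$ has Hessian $\lambda I$ and a fixed minimizer at $(u,y)=(z/\sqrt n,0)$.

Fix $z$ and a sign. Modify the instance by moving the last coordinate of the minimizer of each agent $l$ to $y=\pm\nu[j-i+d_{zl}]_+$ at times $j\le i$. This respects \eqref{Equ:Drift}, and agent $z$ cannot detect it by time $i$. At that time all minimizers, and hence $\mc{W}_i^o$, lie in the hyperplane
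\begin{align}
\pm y=\frac{\nu n}{2}\Big(1-\frac{z^Tu}{\sqrt n}\Big).
\end{align}
The coefficient vector of this equation has length at most $2$. The mean decision of agent $z$ must therefore satisfy it up to $4\epsilon$, for both signs. Adding the two relations gives $|1-z^T\E\bm{u}/\sqrt n|\le8\epsilon/(\nu n)\le1/2$. This holds for every $z$ in the reference instance, so Lemma~\ref{Lem:Cube} gives $\epsilon\ge1/(2\sqrt n)$. Hence $1\le64\epsilon^3/\nu+4\epsilon^2$, and $\epsilon^3\ge\nu/128$.
\end{proof}

\section{Conclusion}

Pareto optimal decisions that agree between neighbors can be learned from noisy gradients in a time that does not depend on the size of the network, although no linear strategy can do so. For unrestricted messages and fixed $\kappa$, we determined the optimal agreement and tracking rates. For vector messages, a gap remains between the lower bound $\Omega(1/\epsilon)$ and the upper bound $O(\epsilon^{-6}\log n_{\max})$ for mean-square error $\epsilon\rho^2$. We also do not know whether the dependence on the degree can be removed, or whether time averaging can be avoided without a shared random index.

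\appendices

\section{Properties of Weighted Costs}
\label{App:Properties}

We have $J_\pi\ge-\Delta$ and $0=J_\pi(0)\ge V(\pi)+\frac\lambda2\|w(\pi)\|^2$, which gives Property 1. In particular, the minimizer of $J_k$ is within $2\rho$ of every point of $\mc{B}$. Smoothness then gives Property 2.

Property 3 is trivial for the stay offer. For a compromise, strong convexity gives
\begin{align}
\tfrac12\big(J_{\pi^a}(w)+J_{\pi^b}(w)\big)\ge\tfrac12(v_a+v_b)+\tfrac\lambda4\big(\|w-x_a\|^2+\|w-x_b\|^2\big),
\end{align}
and the last term is at least $\frac\lambda8\|x_a-x_b\|^2$. For a concession, the new cost is $\lambda$-strongly convex and has gradient $s\nabla J_k(x_a)$ at $x_a$. Its minimum is therefore at least
\begin{align}
(1-s)v_a+sJ_k(x_a)-\frac{s^2}{2\lambda}\|\nabla J_k(x_a)\|^2.
\end{align}
It remains to use $v_a\le0$ and $\|\nabla J_k(x_a)\|^2\le2\kappa\lambda(J_k(x_a)+\Delta)$.

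\section{Estimation without Congestion}
\label{App:Estimate}

\noindent(\underline{Communication within coalitions}) Join the pair $(k,j+1)$ to $(l,j)$ if agent $k$ chose $l$ in Step 4 of phase $j$. This defines a forest with roots $(a,0)$. Level $j$ of the tree rooted at $(a,0)$ consists of the members of $a$ in phase $j$. Between two consecutive levels, the whole forest uses each link at most once in each direction. All heads can therefore simultaneously broadcast a message to their members of phase $j$ in $j$ rounds. In the same time, they can collect a sum, a maximum, or a message from one designated member. We call such an operation, together with a round of messages between neighbors, an \emph{exchange}. It takes $O(P)$ rounds.

\vspace{0.4em}
\noindent(\underline{Sampling from the weights}) In phase $p$, suppose each head holds a query point in $\mc{B}$. For $j=p-1,\ldots,0$, each head acts according to the offer it accepted in phase $j$, using fresh coins:
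\begin{itemize}
\item After a stay, it keeps what it holds.
\item After a concession to $k$, it sends its query, if any, to $k$ with probability $s$. Agent $k$ answers with a noisy gradient.
\item After a compromise, one endpoint of the link tosses a fair coin, which decides whether the two heads swap what they hold.
\end{itemize}
At the end, each head answers any query it still holds with its own noisy gradient. The answers then retrace the steps.

No head ever holds more than one query, so each stage takes $O(1)$ exchanges and the whole \emph{sweep} takes $O(P^2)$ rounds. By induction on \eqref{Equ:Offers}, the query of head $a$ is answered by an agent with distribution $\pi^a$. Given the past, the answer is thus unbiased for $\nabla J_{\pi^a}$. By Lemma~\ref{Lem:Properties} and Assumption~\ref{As:Noise}, its second moment is at most $\Lambda\lambda^2\rho^2$.

\vspace{0.4em}
\noindent(\underline{Estimating the minimizer}) Each head runs projected stochastic gradient descent on $\mc{B}$ from the origin, with one sweep per step and step-sizes $1/(\lambda(i+1))$ for $i\ge1$. The mean-square error obeys
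\begin{align}
\mathrm{MSE}_{i+1}\le\frac{i-1}{i+1}\,\mathrm{MSE}_i+\frac{\Lambda\rho^2}{(i+1)^2},\qquad\mathrm{MSE}_1\le\rho^2,
\end{align}
so $\mathrm{MSE}_i\le\Lambda\rho^2/i$ by induction. After $n=\lceil36\Lambda P^2\rceil$ steps, the error is at most $r=\rho/(3P)$ with conditional probability at least $3/4$. Perform $m$ such runs in succession. By the Azuma--Hoeffding inequality, more than half succeed except with probability $e^{-m/8}$.

Following \cite{ny}, let $\hat x_a$ be the result whose median distance to the $m$ results is smallest. If more than half of the runs succeed, this median is at most $2r$. Then $\hat x_a$ is within $2r$ of a successful result, and so within $\rho/P$ of $x_a$.

\vspace{0.4em}
\noindent(\underline{Estimating the values}) Query at $\tau\hat x_a$, with $\tau$ uniform on $[0,1]$, and take the inner product of the answer with $\hat x_a$. Since $J_{\pi^a}(0)=0$, this has mean $J_{\pi^a}(\hat x_a)$. Its second moment is at most $\Lambda\lambda^2\rho^4=4\Lambda\Delta^2$. An average of $n$ samples is accurate to $\Delta/P$ with conditional probability at least $3/4$. Let $\hat v_a$ be the median of $m$ such averages. Agent $k$ obtains $\hat J_k$ in the same way from its own gradients. The total time is that of $O(nm)$ sweeps, which proves Lemma~\ref{Lem:Estimate}.

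\section{Selection of Offers}
\label{App:Select}

Neighbors exchange the labels and estimates of their coalitions and compute the compromise bids. Each head collects its best concession bid. The $P+1$ possible bids are then processed in decreasing order. At each value, every uncommitted coalition that has a stay or concession offer with this bid accepts one. Next, call a compromise offer \emph{live} if it has this bid and both of its coalitions are uncommitted. A coalition has at most $D=n_{\max}^{P+1}$ live offers. We apply the following routine, whose first step is the usual doubling construction of a fractional matching (see, e.g., \cite{fischer}).
\begin{enumerate}
\item Give each live offer $e$ the mass $\omega_e=1/D$. The load of a coalition is the total mass of its live offers. For $\lceil\log_2D\rceil$ steps, double every $\omega_e$ whose two coalitions both have load below $1/2$.
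\item Mark each live offer independently with probability $\omega_e/4$. Accept a marked offer if no other marked offer involves either of its coalitions.
\end{enumerate}

Loads never decrease and never exceed $1$. After the first step, every live offer has a coalition with load at least $1/2$, since otherwise its own mass would have reached $1$. Each live offer $e$ of that coalition is accepted with probability at least $(\omega_e/4)(1-\frac14-\frac14)$, and these events are disjoint. The coalition therefore becomes committed with probability at least $1/16$. After $O(\log P)$ repetitions of the routine, a given offer is still live with probability at most $1/(2P^3)$.

An offer that is not live at that point has a coalition committed at an equal or higher bid. Also, every coalition commits no later than the value of its best stay or concession bid. These are the two guarantees. Loads and numbers of marks are sums over members, so one repetition takes $O(P\log n_{\max})$ exchanges. Multiplying by $O(\log P)$ repetitions, $P+1$ bid values and $O(P)$ rounds per exchange gives the stated time. Step 4 takes one more exchange. This proves Lemma~\ref{Lem:Select}.

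\begin{thebibliography}{99}
\bibitem{boyd} S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}, Cambridge University Press, 2004.
\bibitem{chen} J.~Chen and A.~H.~Sayed, ``Distributed Pareto optimization via diffusion strategies,'' arXiv:1208.2503, 2012.
\bibitem{arablouei} R.~Arablouei, K.~Do\u{g}an\c{c}ay, S.~Werner, and Y.-F.~Huang, ``On the asymptotic bias of the diffusion-based distributed Pareto optimization,'' arXiv:1511.04428, 2015.
\bibitem{blondin} M.~J.~Blondin and M.~Hale, ``A decentralized multi-objective optimization algorithm,'' arXiv:2010.04781, 2020.
\bibitem{extra} W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol.~25, 2015.
\bibitem{exact} K.~Yuan, B.~Ying, X.~Zhao, and A.~H.~Sayed, ``Exact diffusion for distributed optimization and learning---Part I: Algorithm development,'' arXiv:1702.05122, 2017.
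\bibitem{diging} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{sun} M.~Sun and K.~Yuan, ``Accelerated decentralized stochastic gradient descent for strongly convex optimization,'' arXiv:2606.07496, 2026.
\bibitem{koppel} A.~Koppel, B.~M.~Sadler, and A.~Ribeiro, ``Proximity without consensus in online multiagent optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
\bibitem{nassif} R.~Nassif, S.~Vlaski, C.~Richard, and A.~H.~Sayed, ``Learning over multitask graphs---Part I: Stability analysis,'' \emph{IEEE Open J. Signal Process.}, vol.~1, 2020.
\bibitem{kmw} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer, ``Local computation: Lower and upper bounds,'' \emph{J. ACM}, vol.~63, 2016.
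\bibitem{rebeschini} P.~Rebeschini and S.~Tatikonda, ``Locality in network optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, 2019.
\bibitem{mpx} G.~L.~Miller, R.~Peng, and S.~C.~Xu, ``Parallel graph decompositions using random shifts,'' in \emph{Proc. SPAA}, 2013.
\bibitem{aaronson} S.~Aaronson, ``The complexity of agreement,'' in \emph{Proc. STOC}, 2005; arXiv:cs/0406061.
\bibitem{notarstefano} G.~Notarstefano and F.~Bullo, ``Distributed abstract optimization via constraints consensus: Theory and applications,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{kalai} E.~Kalai, ``Proportional solutions to bargaining situations: Interpersonal utility comparisons,'' \emph{Econometrica}, vol.~45, 1977.
\bibitem{mcshane} E.~J.~McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, 1934.
\bibitem{nesterov} Y.~Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol.~103, 2005.
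\bibitem{enflo} P.~Enflo, ``On the nonexistence of uniform homeomorphisms between $L_p$-spaces,'' \emph{Ark. Mat.}, vol.~8, 1969.
\bibitem{ny} A.~S.~Nemirovski and D.~B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{fischer} M.~Fischer, ``Improved deterministic distributed matching via rounding,'' in \emph{Proc. DISC}, 2017.
\end{thebibliography}

\end{document}
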